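# Can a void hide from a static loading experiment? Rigidity and disguise in plane finite elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging with a single static load presupposes that a void leaves a trace in the surface response. At finite strain this can fail, because the material that would fill the void may hold stress with no traction on its boundary. Here we determine the strain at which this becomes possible in two dimensions. In any material whose elastic moduli differ by a factor of at most $K$, no void is invisible at strains below $c_0/\sqrt K$, where $c_0$ is an absolute constant. The bound is independent of shape, load and rotations, and it is optimal up to the constant. In an incompressible neo-Hookean solid, no void is invisible up to a stretch of $3/2$. Detection does not imply identification, however. In the same solid, one large hole and two tiny voids can give exactly the same surface data with arbitrarily small displacement gradients.

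---

Static mechanical tests are an inexpensive way to look for defects inside a solid. In linear elasticity, one pair of surface displacements and tractions determines a cavity [1,2]. Mowlavi and Kamrin [3] built an imaging method on this principle and applied it to rubber-like bodies with an unknown number of voids. They also sketched a uniqueness proof intended to cover nonlinear elasticity.

One step of that proof asserts that a region with traction-free boundary is free of stress. This is false at finite strain, as a tube turned inside out shows [4]. A question more basic than uniqueness therefore arises: can a body with a void respond exactly like a body with none?

In this paper we answer the question in the plane. The main result is that a simply connected planar body cannot be self-stressed below a strain threshold that depends only on its material. Independence of shape is essential, since the region concerned is unknown and may be a thin spiral or have cusps. Arguments based on Korn's inequality degenerate on such regions. We work instead with the stress function, which obeys a Hardy inequality with a universal constant.

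We then give an explicit large-strain threshold for the neo-Hookean model of [3], and show that uniqueness fails for that model.

## Results

### Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. A deformation is a locally Lipschitz map $y$ with gradient $F$ and $\det F>0$. Write $F=RU$ for the polar decomposition and $S$ for the first Piola–Kirchhoff stress. Equilibrium means that $\operatorname{Div}S=0$ and $SF^T$ is symmetric. The Biot strain and stress are
$$\varepsilon=U-I,\qquad \sigma=\operatorname{sym}(R^TS).$$
Our only constitutive assumption is that, for constants $0<a\le b$,
$$\sigma:\varepsilon\ge a|\varepsilon|^2,\qquad \sigma:\varepsilon\ge|\sigma|^2/b. \tag{1}$$
We call $K=b/a$ the *contrast*. Condition (1) holds for the energy $\frac12\varepsilon:\mathbb C(x)\varepsilon$ whenever $\mathbb C$ is measurable and $a\le\mathbb C\le b$. At small strain it also holds for every smooth frame-indifferent energy with a stress-free reference state and positive definite moduli. For incompressible materials, $\det F=1$ and $S=S_0-qF^{-T}$, and we impose (1) on $S_0$ only.

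A void is the closure of a Lipschitz Jordan domain $D\Subset\Omega$. It is *invisible* in an equilibrium of the solid body if cutting it out leaves the remaining material in equilibrium. Equivalently, $D$ is traction-free:
$$\int_DS:\nabla v=0\quad\text{whenever }\nabla v\in L^2(D). \tag{2}$$
An invisible void changes no surface data. Conversely, under unique continuation, as in the analytic setting of [3], a void that changes no surface data is invisible. A void placed in unstressed material is trivially invisible, and we ask whether there are others.

### Threshold for invisibility

**Theorem 1.** (a) *There is an absolute constant $c_0>0$ with the following property. Let $D\subset\mathbb R^2$ be any bounded simply connected domain. If an equilibrium with $S\in L^2(D)$ satisfies (1), (2) and $|\varepsilon|\le c_0K^{-1/2}$, then $S=0$ and $y$ is rigid on $D$.*

(b) *Let $\Omega$ contain the closed unit disc. For every large $K$ there are a hyperelastic material of contrast at most $K$ and an injective equilibrium with $|\varepsilon|\le C(\Omega)K^{-1/2}$ in which the unit disc is stressed and invisible.*

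Part (b) is proved in Materials and methods, and the other results in the Supplementary Information. Since (a) needs no boundary regularity, it also applies to the region between two competing voids.

**Corollary.** *Consider two bodies with single voids $\mathcal I$ and $\mathcal I'$. Suppose their equilibria have bounded stress, satisfy (1) and the strain bound of Theorem 1(a), and are stress-free on no open set. If they agree on the outer component of $\Omega\setminus(\mathcal I\cup\mathcal I')$, then the voids coincide or one lies in the interior of the other.*

### Rubber at large stretch

The hyperelastic model of [3], with unit shear modulus, is
$$S=F-pF^{-T},\qquad\det F=1. \tag{3}$$

**Theorem 2.** *Let $D$ be a Lipschitz Jordan domain, and let $(y,p)$ be a smooth equilibrium of (3) near $\overline D$ with zero traction on $\partial D$. If the principal stretches are at most $3/2$ in $D$, then $S=0$ and $y$ is rigid on $D$.*

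### Disguised voids

**Theorem 3.** *Let $\Omega$ contain the closed unit disc, and let $\eta>0$. There are two bodies $\mathcal B_2\subset\mathcal B_1\subset\Omega$ with smooth voids such that:*

- *$\mathcal B_1$ has two voids, both within distance $\eta$ of the origin;*
- *$\mathcal B_2$ has one void, whose boundary is within $\eta$ of the unit circle in $C^1$;*
- *one smooth injective equilibrium of (3) on $\overline{\mathcal B_1}$, with $|F-I|\le\eta$, leaves all three void boundaries traction-free.*

*The equilibrium is analytic near $\partial\Omega$, and its traction on $\partial\Omega$ is not identically zero.*

The two bodies thus have the same displacements and tractions on all of $\partial\Omega$. The uniqueness theorem stated in [3] therefore fails in finite elasticity, even for a square specimen. The region between the large void's boundary and the two small voids is self-stressed, so Theorems 1(a) and 2 fail at every positive strain threshold if holes are allowed.

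## Discussion

John [5] and Spector and Spector [6] proved small-strain uniqueness for displacement and mixed problems on a fixed domain. The closest result for free boundaries is due to Pinkall and Tervooren [7]. For a special family of homogeneous isotropic energies with a holomorphic representation, they showed that *stable* free equilibria of simply connected planar bodies are rigid. They also gave self-stressed examples with holes. Theorem 1 needs a strain bound, which part (b) shows to be unavoidable. In return it covers unstable equilibria, rough domains, and arbitrary heterogeneous and anisotropic materials.

Theorem 2 adapts Miranda's auxiliary function for the biharmonic equation [8]. It also uses maximum principles for the pressure and the mean stress, which go back to Bauman, Owen and Phillips [9]. We do not know whether the bound $3/2$ can be removed.

The mechanism in Theorem 3 is the familiar snapped arch [10], placed between the two small voids. The work lies in making it an exact continuum solution whose field has a traction-free circle. The loads in our examples are specially chosen, and we make no claim about stability. The examples do not bear on the numerical reconstructions of [3] or on the linear theory.

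## Materials and methods

### The spiral composite

We prove Theorem 1(b). For small $\gamma$, let $y$ be the logarithmic spiral map $(r,\theta)\mapsto(r,\theta+\gamma\log r)$, the standard example of small strain with unbounded rotation. It is bi-Lipschitz and area-preserving, and in polar frames it is a simple shear of amount $\gamma$. Prescribe the Cauchy stress
$$T_{rr}=\tfrac12(r^2-1),\qquad T_{\theta\theta}=\tfrac12(3r^2-1),\qquad T_{r\theta}=0.$$
It is divergence-free and exerts no traction on $r=1$. With $S=TF^{-T}$, we have $|\varepsilon|^2=\gamma^2/2+O(\gamma^4)$ and
$$\sigma:\varepsilon=T:\big(I-(FF^T)^{-1/2}\big)=\tfrac{\gamma^2}8(T_{\theta\theta}-3T_{rr})+O(\gamma^4)=\tfrac{\gamma^2}8+O(\gamma^4).$$
Set $\omega=\sigma-\varepsilon/8$, so that $\omega:\varepsilon=\gamma^2/16+O(\gamma^4)$, and define
$$\mathbb C(x)=\tfrac18\,\mathrm{Id}+\frac{\omega\otimes\omega}{\omega:\varepsilon}.$$
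Then $\mathbb C\varepsilon=\sigma$ and $\frac18\le\mathbb C\le C(\Omega)\gamma^{-2}$. Since $SF^T$ is symmetric, $S:\delta F=\sigma:\delta U$ for every variation $\delta F$. Hence $S$ is the stress of the energy $\frac12(U-I):\mathbb C(x)(U-I)$ at this deformation. Taking $\gamma$ to be a suitable multiple of $K^{-1/2}$ proves the claim. ∎

### Stress function for the neo-Hookean solid

Here, and in Sections III and IV below, derivatives are taken in the deformed coordinates $y$. Put $B=FF^T$ and $g=B^{-1}$. The Cauchy stress $B-pI$ is divergence-free, so locally it equals $\operatorname{cof}\nabla^2A$ for an Airy function $A$. Define
$$\boldsymbol\beta=\big(\tfrac12(A_{11}-A_{22}),\,A_{12}\big),\qquad c=\sqrt{1+|\boldsymbol\beta|^2},\qquad z=\tfrac12\Delta A.$$
Since $\det g=1$,
$$g=\nabla^2A+pI,\qquad \operatorname{tr}g=2c,\qquad p=c-z. \tag{4}$$
By Gauss's formula, twice the curvature of a metric $g$ of determinant one is $-\partial_i\partial_jB_{ij}-\det\nabla\boldsymbol\beta/c$. Our metric $g=\nabla x^T\nabla x$ is flat, and $\operatorname{div}B=\nabla p$. Thus $\Delta p=-\det\nabla\boldsymbol\beta/c$, that is,
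$$\Delta^2A=\mathcal N(A):=2\Delta c+2\det\nabla\boldsymbol\beta/c. \tag{5}$$

Conversely, a solution of (5) defines a flat metric through (4). Locally this metric is $\nabla x^T\nabla x$ for an orientation-preserving map $x(y)$, whose inverse is an equilibrium of (3). A curve is traction-free exactly when $\nabla A$ is constant along it.

## Supplementary Information

### I. Useful lemmas

- **Lemma 1 (geometric rigidity [11]).** Let $1<r<\infty$. For every $y\in W^{1,r}$ on a disc there is a rotation $R_*$ with $\|\nabla y-R_*\|_{L^r}\le C_r\|\operatorname{dist}(\nabla y,SO(2))\|_{L^r}$.
- **Lemma 2 (Ancona's Hardy inequality [12]).** Let $D\subsetneq\mathbb R^2$ be simply connected and $d=\operatorname{dist}(\cdot,\partial D)$. Then $\|\psi/d\|_{L^2}\le4\|\nabla\psi\|_{L^2}$ for $\psi\in H^1_0(D)$.
- **Lemma 3 (elliptic regularity [13]).** The Dirichlet problem for a properly elliptic operator on a smooth bounded domain is Fredholm, and it obeys local $L^r$ and Schauder estimates up to the boundary. Smooth solutions of analytic elliptic equations are analytic in the interior.

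Unmarked norms are $L^2$ norms.

### II. Proof of Theorem 1(a) and the Corollary

#### A. Setup

Let $\delta=\sup|\varepsilon|$, assumed smaller than an absolute constant. All constants in this section are absolute. Let $J$ be the rotation by $\pi/2$, and $\nabla^\perp=(\partial_2,-\partial_1)$. We will prove
$$\Big|\int_DS:(F-R)\Big|\le C\delta\,\|S\|\,\|\varepsilon\|. \tag{6}$$

Curl-free fields on $D$ are gradients, so (2) places the rows of $S$ in the $L^2$ closure of $\nabla^\perp C_c^\infty(D)$. Hence $S=\nabla^\perp\psi$ row by row, with $\psi\in H_0^1(D;\mathbb R^2)$. Lemma 2 gives $\|\psi/d\|\le4\|S\|$.

Next we regularize the rotation. Let $\bar F(x)$ be a mollification of $F$ at radius $d(x)/4$. On a disc of radius $d(x_0)/8$ about any $x_0$, and for any constant rotation $R_*$, the quantity $|\bar F-R_*|+d|\nabla\bar F|$ is at most $C$ times the mean of $|F-R_*|$ over the concentric disc of radius $d(x_0)/2$. Choose $R_*$ by Lemma 1.

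It follows that the rotation $Q$ nearest to $\bar F$ is well defined and locally Lipschitz. Since $D$ is simply connected, $Q=e^{\theta J}$ for a single-valued angle $\theta$, possibly unbounded. Cover $D$ by such small discs, with the larger discs having bounded overlap. Summing Lemma 1 for $r=2$ and $r=4$ gives
$$d|\nabla\theta|\le C\delta,\qquad\|F-Q\|\le C\|\varepsilon\|,\qquad\|F-Q\|_{L^4}^2\le C\delta\|\varepsilon\|. \tag{7}$$

#### B. The cancellation

Symmetry of $SF^T$ means that $S:JF=0$. For a compactly supported Lipschitz function $f$ we have $\int\nabla^\perp(f\psi):\nabla(Jy)=0$, and so
$$\int_D\psi\cdot JF\,\nabla^\perp f=0. \tag{8}$$

This identity extends to $f=\theta$. Indeed, take $f=\zeta_j\theta_M$, where $\theta_M$ is $\theta$ truncated at $\pm M$ and $\zeta_j=\min(1,(jd-1)^+)$. The term containing $\nabla\zeta_j$ is at most $CM\int_{d<2/j}|\psi|/d$, which tends to zero as $j\to\infty$. Then let $M\to\infty$, using $|\psi||\nabla\theta|\in L^1$.

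Integration by parts, justified by density and Lemma 2, gives $\int S:Q=-\int\psi\cdot JQ\nabla^\perp\theta$. Adding (8) with $f=\theta$ and using (7),
$$\Big|\int S:Q\Big|=\Big|\int\psi\cdot J(F-Q)\nabla^\perp\theta\Big|\le C\delta\|S\|\|\varepsilon\|.$$

It remains to replace $Q$ by $R$. At each point write $Q=R\cos\alpha+JR\sin\alpha$. We have
$$|S:JR|=|S:J(F-R)|\le|S||\varepsilon|, \tag{9}$$
as well as $|\varepsilon|\le|F-Q|$ and $|Q-R|\le2|F-Q|$. Therefore $|S:(Q-R)|\le C|S||F-Q|^2$, whose integral is at most $C\delta\|S\|\|\varepsilon\|$ by (7). Finally, $\int S:F=0$ by (2). This proves (6).

#### C. Conclusion

By (9), $|S|\le2|\sigma|$. Since $S:(F-R)=\sigma:\varepsilon$, (1) and (6) give
$$K^{-1/2}\|\sigma\|\|\varepsilon\|\le\int\sigma:\varepsilon\le C\delta\|\sigma\|\|\varepsilon\|.$$
If $C\delta<K^{-1/2}$, the middle integral vanishes, so $\sigma=\varepsilon=0$ by (1). Thus $S=0$, and $y$ is rigid by Lemma 1.

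In the incompressible case, $\psi\in H_0^1$ implies $\int\det S=0$. The conformal and anticonformal parts of $S$ therefore have equal norms. The anticonformal part of $F^{-T}$ is $O(\delta)$, so $\|S\|\le C\|S_0\|+C\delta\|q\|$. Together with $\|q\|\le\|S\|+\|S_0\|$, this gives $\|S\|+\|q\|\le C\|S_0\|$. Also $F^{-T}:(F-R)=2-\operatorname{tr}U=O(|\varepsilon|^2)$. Hence (6) holds for $S_0$, and we conclude as before. ∎

#### D. Two competing voids

Extend both stresses by zero into their voids. They have Lipschitz stream functions $\psi,\psi'$ on $\Omega$, constant on $\mathcal I,\mathcal I'$ respectively. Normalize them to agree on the outer component $G$.

Suppose the Corollary fails, and label the voids so that $\mathcal I'\not\subset\mathcal I$. Neither void lies in the interior of the other, so both meet $\overline G$. Then $\overline G\cup\mathcal I$ is connected, and any component $D$ of the nonempty set $\Omega\setminus(\overline G\cup\mathcal I)$ is simply connected.

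If the voids are disjoint, $D$ is the interior of $\mathcal I'$, and $\psi=\psi'$ is constant on $\partial D$. If they meet, $\partial G\cap\Omega$ is connected, lies in their union and meets both. The two constants then agree, and again $\psi$ is constant on $\partial D$. In either case $\psi$ minus a constant lies in $H^1_0(D)$, which gives (2). By Theorem 1(a), $D$ is stress-free, a contradiction. ∎

### III. Proof of Theorem 2

#### A. Setup

Since $D$ is simply connected and traction-free, $A$ is single-valued, and we may take $A=\nabla A=0$ on $\partial D$. The computations below are local, so $y$ need not be injective.

At a given point choose fixed axes with $g=\operatorname{diag}(s,1/s)$, where $1\le s\le9/4$. Put $\beta=(s-1/s)/2$, $\xi=\nabla g_{11}/s$ and $L=B_{ij}\partial_i\partial_j$. Subscripts on $A,p,z$ denote derivatives. From (4) and $\det g=1$,
$$\nabla c=\beta\xi,\quad\nabla\beta_1=c\xi,\quad\nabla g_{12}=(s\xi_2-p_2,\,-\xi_1/s-p_1),\quad L\nabla A=-2c\nabla p.$$
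The identity $\Delta\log\det g=0$ reads $Lz+c\Delta p=|\xi|^2+|\nabla g_{12}|^2$. Combining these relations with (5) yields
$$\begin{aligned}\Delta p&=\xi_1^2/s+s\xi_2^2+\xi_1p_1-\xi_2p_2,\\ Lz&=|\xi|^2+|\nabla z|^2-c(\xi_1z_1-\xi_2z_2).\end{aligned} \tag{10}$$
Thus $p$ and $z$ attain their maxima on $\partial D$. There $B-pI$ is singular, so $p\le9/4$ and $z\le65/72$. Setting $q_1=p-1$ and $q_2=-z$, we obtain throughout $D$
$$-\tfrac{65}{72}\le q_2\le q_1\le\tfrac54,\qquad1\le c\le\tfrac{97}{72}. \tag{11}$$

#### B. The auxiliary function

Let
$$\phi(q)=1+\frac q3-\sum_{j\ge1}\frac{(2q^2/3)^j}{j!\,(2j-1)},\qquad\text{so that}\quad-\phi''=\tfrac43(\phi-q\phi')=\tfrac43e^{2q^2/3}.$$
This function is concave, with $\phi(-65/72)>0.09$ and $\phi(5/4)>0.14$. It is therefore positive on the range (11). With $m=|\nabla A|^2/2$, define
$$P_i=\frac{m+Aq_i}{\phi(q_i)},\qquad P=\max(P_1,P_2),$$
$$N_1=A-P_1\phi'(q_1),\qquad N_2=P_2\phi'(q_2)-A,\qquad\Theta_i=-P_i\phi''(q_i).$$
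The equation for $\phi$ gives $\Theta_1=\frac43(m+q_1N_1)$ and $\Theta_2=\frac43(m-q_2N_2)$.

We claim that $P\le0$. Suppose otherwise, and consider a point where $P\ge\frac12\max P>0$. There is an index $i$ with $P_i=P$ and $N_i\ge0$. Indeed, if $q_2<q_1$, the convex function $q\mapsto m+Aq-P\phi(q)$ attains its maximum over $[q_2,q_1]$, which is zero, at an endpoint $q_i$. Its outward derivative there is $N_i$. If $q_2=q_1$, then $N_1=-N_2$.

We show that, for this index,
$$\Delta P_1\ge-C|\nabla P_1|\quad(i=1),\qquad LP_2\ge-C|\nabla P_2|\quad(i=2), \tag{12}$$
with $C$ independent of the point. We drop the index on $q,N,\Theta$. The symbols $\equiv$ and $\gtrsim$ denote equality and inequality up to $O(|\nabla P_i|)$.

**Case $i=1$.** Differentiation gives $\phi\nabla P_1=(g-I)\nabla A+N\nabla p$ and
$$\phi\Delta P_1\equiv2(c-1)(2c-q)+2\beta\nabla A\cdot\xi+N\Delta p+\Theta|\nabla p|^2.$$
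The first relation implies $2\beta A_1\equiv-(1+1/s)Np_1$ and $2\beta A_2\equiv(1+s)Np_2$. It also implies $N^2Y\equiv4(c-1)m$, where $Y=B\nabla p\cdot\nabla p$. Inserting (10) and completing the square in $\xi$,
$$\phi\Delta P_1\gtrsim2(c-1)(2c-q)+(\Theta/s-N/4)Y.$$
If the coefficient of $Y$ is nonnegative, we are done. Otherwise $N$ is bounded away from zero, because $\Theta$ is. With $n=m/N$, the right side is then
$$\equiv(c-1)\Big[4c-2q-n+\tfrac{16}{3s}\,n(n+q)\Big],\qquad n\ge0,\quad n+q>0.$$
If $n+q\ge\frac12$, the bracket is at least $4-2q$. Otherwise it is at least $\frac72-q$. Both are positive.

**Case $i=2$.** Now $\phi\nabla P_2=(g-cI)\nabla A+N\nabla z$ and
$$\phi LP_2\equiv2p\beta^2-2c\beta\nabla A\cdot\xi+2(g-cI)\nabla A\cdot\nabla z+NLz+\Theta B\nabla z\cdot\nabla z.$$
Here $\beta A_1\equiv-Nz_1$ and $\beta A_2\equiv Nz_2$. The same steps give
$$\phi LP_2\gtrsim2p\beta^2+\big(\Theta/s-N(1+c^2/4)\big)|\nabla z|^2.$$
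By (11), $p=c+q>0$, so we may again assume that $N$ is bounded away from zero. The right side is then
$$\equiv\beta^2\Big[2(c+q)-(2+c^2/2)n+\tfrac8{3s}\,n(n-q)\Big],\qquad n=m/N\ge0,\quad n-q>0.$$
Since $1/s+c/2=5/(4s)+s/4\ge\sqrt5/2>10/9$, replacing $1/s$ by $10/9-c/2$ can only lower the bracket. The resulting expression is concave in $c$ and affine in $q$, so it suffices to check the four corners of (11).

| $c$ | $q$ | lower bound for the bracket |
|---|---|---|
| $1$ | $-65/72$ | $1.62n^2-1.03n+0.19$ |
| $1$ | $5/4$ | $1.62n^2-4.54n+4.50$ |
| $97/72$ | $-65/72$ | $1.16n^2-1.86n+0.88$ |
| $97/72$ | $5/4$ | $1.16n^2-4.37n+5.19$ |

All four discriminants are negative, which proves (12).

#### C. Conclusion

A smooth function touching $P$ from above also touches the selected $P_i$ from above. Hopf's exponential barrier serves both operators in (12) at once, so the strong maximum principle applies to $P$. Then $P$ is a positive constant, contradicting $P=0$ on $\partial D$.

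Hence $P_2\le0$, which says that $Az\ge m$. It follows that $\Delta(A^2)=4m+4Az\ge0$, so $A=0$. By (4), $g=I$ and $p=1$. ∎

### IV. Proof of Theorem 3

We choose the deformed configuration first and solve (5) on it. We then adjust six parameters so that the reference configuration closes up.

#### A. Continuation across a circle

**Lemma 4.** *Given $R_0>1$, the following holds for every sufficiently small $\rho$. Let $A$ be a smooth solution of (5) on $\rho\le|y|\le1$, with $A=\nabla A=0$ on $|y|=1$ and sufficiently small $C^{4,1/2}$ norm. Then $A$ extends as a solution to $\rho\le|y|\le R_0$. The $C^3$ norm of the extension tends to zero with the given norm.*

*Proof.* Put $y=e^{\tau+i\theta}$, $A=e^{2\tau}v$ and $X=-\log\rho$. Equation (5) becomes
$$(\partial_\tau^2+\partial_\theta^2)\big((\partial_\tau+2)^2+\partial_\theta^2\big)v=\mathcal Q(v),\qquad-X\le\tau\le0,$$
where $\mathcal Q$ is autonomous, analytic, quasilinear and at least quadratic.

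We use the parameter trick for analyticity [14]. For complex $|\lambda|\le\frac12$, replace $\partial_\tau$ by $\partial_\tau-\lambda\partial_\theta$ in the equation and in the Dirichlet conditions, keeping the Dirichlet data. The linear part remains properly elliptic, so it has index zero. It is injective, because multiplying the $j$th Fourier mode of a null solution by $e^{-ij\lambda(\tau+X)}$ gives a null solution for $\lambda=0$, the clamped biharmonic problem.

For small data, the implicit function theorem gives a unique small solution $v_\lambda$, holomorphic in $\lambda$. For real $\lambda$ it equals $v(\tau,\theta+\lambda(\tau+X))$. Hence the Cauchy data of $v$ at $\tau=0$ are holomorphic and small in discs of radius $X/2$ about each real $\theta$.

The derivatives of $v$ of order at most three satisfy a first-order Cauchy–Kovalevskaya system. Centered at any real $\theta$, it is majorized by
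$$w_\tau=\frac{C(w_\theta+w)}{1-Cw},\qquad w(0,\theta)=\frac{w_0}{1-4\theta/X}.$$
Here $C$ is independent of $X$, and $w_0$ tends to zero with the data. As $w_0\to0$, the characteristics tend to the lines $\theta+C\tau=\text{const}$. So $w$ is holomorphic and tends to zero on $|\theta|<X/16$, $|\tau|<X/(16C)$.

Take $X>16C\log R_0$. The local solutions agree on overlaps, and they match $v$ to all orders at $\tau=0$. ∎

#### B. Setup

Fix $R_0$ with $\overline\Omega\subset\{|y|<R_0\}$, and then $\rho<\min(\eta,\frac14)$ as in Lemma 4. Let $V=[-\rho/10,\rho/10]^2$.

Let $\Gamma(t)$, $0\le t\le t_0$, be one period of an inflectional elastica, from crest to crest, parametrized by arclength. Choose it to join the midpoints of the vertical sides of $V$, with slope angle at most a small fixed $\alpha>0$. Its curvature is $\kappa=\ell_*(\Gamma)$ for an affine function $\ell_*$. Its mirror image $\bar\Gamma$ in the horizontal axis has curvature $-\kappa$, and the same endpoints and end tangents.

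Let $\nu$ be the left normal of $\Gamma$ and $n$ the normal coordinate. The *ligament* $|n|<h/2$ separates the rest of $V$ into parts $V^\pm$, with $V^+$ on the side $n>0$. Round their corners at scale $h$ to obtain holes $H^\pm\subset V^\pm$. Let $D$ be the unit disc without these holes. Magnified by $1/h$, the domain $D$ is uniformly smooth as $h\to0$.

Consider functions in $H_0^2$ of the unit disc that are affine on each hole, with energy $E(A)=\|\nabla^2A\|^2$. Let $\ell,k$ be affine functions in a fixed bounded set.

- $A_\ell$ minimizes $E$ subject to the affine part on $H^+$ exceeding that on $H^-$ by $h^3\ell$.
- $Z_k$ minimizes $E$ subject to being equal to $k$ on both holes.

Both are biharmonic in $D$ and linear in their parameter. Moreover $C^{-1}|k|^2\le E(Z_k)\le C|k|^2$.

To approximate $A_\ell$, take $\tilde A=h^3\ell\chi$. Here $\chi=1$ on $V^+$, $\chi=0$ on $V^-$ and near the unit circle, and $\chi=\frac12+\frac{3n}{2h}-\frac{2n^3}{h^3}$ in the ligament. Outside $V$, extend $\chi$ in $C^{1,1}$ so that $|\nabla^j\chi|\le C(h+r)^{-j}$ for $j\le2$, where $r$ is the distance to the ends of $\Gamma$.

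The energy of $\tilde A$ outside the ligament is $O(h^4)$. Inside it, $\nabla^2\tilde A=-12n\,\ell(\Gamma)\,\nu\otimes\nu+O(h^2)$. Thus
$$E(\tilde A)=12h^3\int\ell(\Gamma)^2dt+O(h^4).$$
Every competitor satisfies $\int n\,\partial_n^2A\,dn=-h^3\ell(\Gamma)$ on each cross-section joining the holes. By Cauchy–Schwarz, the same expression bounds $E(A_\ell)$ from below. Orthogonality at the minimizer now gives
$$\|\nabla^2(A_\ell-\tilde A)\|\le Ch^2. \tag{13}$$

#### C. Solving the nonlinear equation

Let
$$[A]=\sum_{j=0}^2h^{j-1}\|\nabla^{j+2}A\|_{L^2(D)},$$
the $H^2$ norm of the Hessian on the magnified domain. Sobolev's inequality gives $\sup|\nabla^2A|\le C[A]$. For functions with affine Dirichlet data on each boundary component, Lemma 3 on discs of radius comparable to $h$ gives
$$[A]\le C\big(h^{-1}\|\nabla^2A\|+h\|\Delta^2A\|\big), \tag{14}$$
together with its local versions. In particular, $[A_\ell]\le Ch^{1/2}$ and $[h^{7/4}Z_k]\le Ch^{3/4}$.

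For $[A]\le1$ we have $h\|\mathcal N(A)\|\le C[A]^2$. The Jacobian term is a divergence, since
$$\frac{d\beta_1\wedge d\beta_2}c=d\,\frac{\beta_1\,d\beta_2-\beta_2\,d\beta_1}{1+c}.$$
For $f\in H_0^2(D)$, Sobolev's inequality on the unit disc gives $\|\nabla f\|_{L^{16}}\le C\|\nabla^2f\|$. Hence
$$\Big|\int\mathcal N(A)f\Big|\le C\Big(\|c-1\|+\big\||\boldsymbol\beta||\nabla\boldsymbol\beta|\big\|_{L^{16/15}}\Big)\|\nabla^2f\|\le Ch^{7/8}[A]^2\|\nabla^2f\|.$$
By (14), the solution $W\in H^2_0(D)$ of $\Delta^2W=\mathcal N(A)$ obeys $[W]\le Ch^{-1/8}[A]^2$. The same estimates for differences give a Lipschitz constant $O(h^{3/8})$ when $[A]=O(h^{1/2})$.

The contraction principle therefore yields a solution of (5),
$$A=A_\ell+h^{7/4}Z_k+W,\qquad[W]\le Ch^{7/8},$$
depending continuously on $(\ell,k)$. Its Hessian is $O(h^{1/2})$, so (5) is elliptic and $A$ is smooth on $\overline D$. We need two limits, both uniform in $(\ell,k)$.

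**On the annulus.** On $\rho/2<|y|<1$ we have $\|\nabla^2(A-h^{7/4}Z_k)\|=O(h^{15/8})$. The Gagliardo–Nirenberg inequality $\|\nabla^3A\|_{L^4}^2\le C\sup|\nabla^2A|\,\|\nabla^2A\|_{H^2}$, used with cutoffs, lets us absorb $\mathcal N(A)$ in the local $H^4$ estimate. Bootstrapping then bounds $h^{-7/4}A$ in every $C^j$ on $\rho\le|y|\le1$.

Pass to a sequence $h\to0$ along which $Z_k$ converges on this annulus to some $Z_k^0$, for all $k$. Then
$$h^{-7/4}A\to Z_k^0\quad\text{smoothly on }\rho\le|y|\le1. \tag{15}$$

**Along curves.** On a curve of bounded length and curvature, the trace inequality gives $\int|\nabla^3f|\,dt\le Ch^{-1/2}[f]$. Only a neighborhood of the curve of width comparable to $h$ enters this bound.

In the ligament, $\Delta^2\tilde A=O(1)$. By (13) and the local form of (14), $[A_\ell-\tilde A]=O(h)$ on the core $|n|<h/4$, $h<t<t_0-h$. Likewise $[A_\ell]=O(h)$ off the ligament and within $O(h)$ of its ends. The terms $h^{7/4}Z_k$ and $W$ have norm $o(h^{1/2})$. Therefore
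$$\int_\Gamma\big|\nabla^3A+12\,\ell(\Gamma)\,\nu^{\otimes3}\big|\,dt\to0,\qquad\int|\nabla^3A|\,dt\to0\ \text{ on such curves off the ligament.} \tag{16}$$

#### D. Closing the reference configuration

Continuing the local map $x(y)$ around a loop changes it by a rigid motion, called the holonomy. We must make this trivial on two loops that generate $\pi_1(D)$.

**The circle $|y|=\frac12$.** By (15), $h^{-7/4}(g-I)$ tends to the trace-free part $\operatorname{dev}\nabla^2Z_k^0$. The holonomy is thus $\mathrm{id}+h^{7/4}(\Lambda k+o(1))$, where $\Lambda k$ is the Volterra dislocation of the limiting strain. It is linear in $k$, and it vanishes only if that strain is the symmetrized gradient of a single-valued field.

Let $\zeta$ be a smooth cutoff equal to 1 near $\{|y|\le\rho\}$ and to 0 near the unit circle. The field $\operatorname{cof}\nabla^2(\zeta k)$ is divergence-free and compactly supported in the annulus, so it annihilates symmetrized gradients. However, integration by parts and the minimality of $Z_k$ give
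$$\int\operatorname{dev}\nabla^2Z_k:\operatorname{cof}\nabla^2(\zeta k)=-\tfrac12\int\nabla^2Z_k:\nabla^2(\zeta k)=-\tfrac12E(Z_k)\le-|k|^2/C.$$
This inequality passes to the limit, so $\Lambda$ is invertible.

**A fixed smooth loop that follows $\Gamma$ and returns outside $V$.** Let $e$ be its unit tangent, and let $\kappa$ also denote its curvature. In the metric $g$, its geodesic curvature is
$$\kappa+(\partial_eg)_{e\nu}-\tfrac12(\partial_\nu g)_{ee}=\kappa+\tfrac14(3A_{ee\nu}+A_{\nu\nu\nu}),$$
up to $O\big(|\nabla^2A|(1+|\nabla^3A|)\big)$. By (16), this converges in $L^1$ to $\kappa-3\ell(\Gamma)$ on $\Gamma$ and to $\kappa$ elsewhere. The holonomy therefore converges to a smooth function of $\ell$ alone.

At $\ell_0=\frac23\ell_*$ the limit is trivial, since $\Gamma$ is merely replaced by $\bar\Gamma$. This zero is nondegenerate. A curvature variation $\delta\kappa$ superposes infinitesimal rotations about the points $\bar\Gamma(t)$, and their sum vanishes only if $\delta\kappa$ is orthogonal to all affine functions of $\bar\Gamma$. But $\delta\kappa=-3\,\delta\ell(\Gamma)$ is itself such a function. Since $\Gamma$ is not straight, this forces $\delta\ell=0$.

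In local coordinates on the group of rigid motions, divide the first holonomy by $h^{7/4}$. The two holonomies then form a continuous map $\mathbb R^6\to\mathbb R^6$ near $(\ell_0,0)$, converging uniformly to a map with a nondegenerate zero there. By Brouwer degree, both are trivial at some $(\ell_h,k_h)\to(\ell_0,0)$. For these parameters $x$ is single-valued.

#### E. The two bodies

By (15) and Lemma 4, $A$ and $x$ extend to $|y|\le R_0$. The rotation angle of $\nabla x$ has gradient $O(|\nabla^3A|)$, and its variation across the ligament is $O([A])$. After normalizing by a rigid motion, (16) shows that $x$ tends to the identity in $C^1$ off the ligament. On the ligament it tends to $\bar\Gamma(t)$, and $|\nabla x-I|\le3\alpha$ everywhere for small $h$.

The limit map is injective, so two points with the same image must approach each other as $h\to0$. Nearby points of the domain are joined within it by paths no longer than an absolute multiple of their distance. For small $\alpha$, the gradient bound rules out equal images of such points. Hence $x$ is an embedding, and its inverse is an equilibrium with $|F-I|\le\eta$.

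Let $\mathcal B_1$ be $\Omega$ without the regions enclosed by $x(\partial H^\pm)$. Let $\mathcal B_2$ be $\Omega$ without the region enclosed by the image of the unit circle. Since $\nabla A$ is constant on each of the three curves, all are traction-free. Analyticity near $\partial\Omega$ follows from Lemma 3.

Finally, suppose that the traction vanished on $\partial\Omega$. The domains $\mathcal B_2$ converge to a fixed Lipschitz domain, and $F\to I$, $p\to1$ uniformly on them. Rotate so that $u=y-x$ has symmetric mean gradient over $\mathcal B_2$. In reference coordinates, $(u,p-1)$ solves the linear incompressible traction problem with quadratic source terms. The $L^2$ estimate for that problem gives
$$\|\nabla u\|+\|p-1\|\le o(1)\big(\|\nabla u\|+\|p-1\|\big).$$
So $y$ would be rigid on $\mathcal B_2$, and by analyticity on $\mathcal B_1$. This contradicts the reflected shape of the ligament. ∎
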